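# Monitoring under Closed-Loop Drift: Exact Concealment and the Minimax Cost of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a departure from a baseline can be detected when the data-generating law moves slowly in Fisher–Rao distance but may react to past data. We first prove a general concealment theorem. Any two hypotheses that $2n$ iid samples cannot separate are realized, to within distance $O(n^{-1/2})$, by closed-loop environments that move at average rate $O(1/n)$ and give the entire infinite stream exactly the same law. We then find the minimax detection radius for bounded likelihood ratios, up to constants, in terms of alphabet size, horizon, smoothness, exogenous speed, feedback speed and latency. A departure that takes $n$ iid samples to detect takes $n+\kappa^2n^4$ rounds under immediate feedback of speed $\kappa$, and cannot be detected at all once $\kappa\gtrsim1/n$. For drift of smoothness $s\ge1/2$, feedback costs a quarter of a derivative: Ingster's rate $T^{-2s/(4s+1)}$ becomes $T^{-(4s-1)/(8s)}$. The threshold for root-$T$ estimation of a quadratic functional moves from $1/4$ to $1/2$.

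## 1 Introduction

A deployed learning system is usually trusted for as long as its monitors raise no alarm. When the system acts on its environment, as in performative prediction (Perdomo et al., 2020), the monitored law reacts to the same observations that the monitor reads. This reaction can remove the evidence that the law has changed.

### 1.1 Motivation

Zaichyk (2025) measures closed-loop drift by the Fisher–Rao motion of the data-generating law. The proposed budget $C_T=\sum_t(d_t+\alpha\kappa_t)$ adds exogenous and policy-induced motion, and $C_T/T$ bounds the drift contribution to a one-step evaluation error. That paper identifies observability as its main limitation and asks which monitoring channels retain the drift that matters.

We study the question on which this one depends: what can any monitor learn about a slowly moving law? For this purpose the two sources of motion are not interchangeable. On $k$ symbols, a long enough stream reveals every departure larger than a constant multiple of the exogenous speed. Feedback of speed $\kappa$ can hide a departure of order $k^{1/4}\sqrt\kappa$ forever, behind a stream that is exactly iid.

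### 1.2 Conceptual View

A departure in an unknown direction shows up as positive correlation between nearby observations. Suppose a monitor measures this correlation over lags up to $m$. It faces sampling error of order $\sqrt{k/(Tm)}$. If the law moves a distance $\Delta$ within the window, it also faces a bias of order $\Delta^2$.

Feedback adds a third error. The sampling noise averaged over the window has size $\sqrt{k/m}$, and a law that reacts to the data can move against this noise. The resulting bias is $\Delta\sqrt{k/m}$, which is of first order in the motion and grows with the dimension. We show that no monitor can improve on the best balance of these three errors.

### 1.3 Relation to Prior Frameworks

*Minimax testing* gives the detection rate for a smooth signal fixed in advance (Ingster and Suslina, 2003) and the sample complexity $\sqrt k/\epsilon^2$ of uniformity testing (Paninski, 2008). The threshold $1/4$ for quadratic functionals is due to Bickel and Ritov (1988); see Wang et al. (2008) for fixed designs. Garg et al. (2023) test the average of non-identical laws from independent samples. We use the random-sign priors of this literature and a windowed form of the collision statistic of Goldreich and Ron (2000).

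*Testing against adaptive alternatives* sometimes costs little. Adaptivity leaves error exponents between convex classes unchanged (Brandão et al., 2020). Bull (2017) detects semimartingale signals that depend on past noise at nearly the usual sup-norm rate. The closest separation is that of Canonne et al. (2023) between adaptive and oblivious contamination in Gaussian mean testing. It also comes from a cross term between noise and perturbation. Their adversary inspects the whole sample and replaces points, while our environment is causal and moves only the law. Minato et al. (2026) study adaptive classifiers that defeat detectors reading an error stream. Our lower bounds apply to monitors that read the raw data.

*Filtering* supplies the idea that a signal minus its posterior mean leaves observations that look like noise. This is the innovations principle (Kailath, 1968), also familiar from Kyle's (1985) insider. We determine how little motion this cancellation needs, and what is gained by carrying it out slowly.

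Zaichyk (2025) also states an order-$C_T/T$ indistinguishability bound for the average one-step-ahead risk. If raw observations are kept and the loss is bounded, that risk can be estimated within $O(T^{-1/2})$ at any drift rate: score each predictor on the following observation, so that the errors are martingale differences. Our obstructions therefore concern the law itself. We use none of that paper's theorems.

### 1.4 Contributions and Significance

1. We convert iid testing lower bounds, on any sample space, into permanent non-identifiability under slow feedback (Theorem 1).
2. We determine the minimax detection radius under combined exogenous and feedback drift, with no logarithmic gaps (Theorem 2).
3. We derive closed-loop versions of the classical testing and quadratic-functional rates (Corollaries 1–3), and identify a rate-optimal monitoring channel for continuous data (Corollary 4).

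The table compares the two kinds of drift at the same small speed $v$, with $n_\star=\sqrt k/\epsilon^2$.

| Quantity | Exogenous drift | Immediate feedback |
|---|---|---|
| Rounds to detect a departure $\epsilon$ | $n_\star+n_\star^2v/\epsilon$ | $n_\star+v^2n_\star^4$ |
| Departure that is never detected | $v$ | $k^{1/4}\sqrt v$ |
| Radius at smoothness $s\ge1/2$ | $T^{-2s/(4s+1)}$ | $T^{-(4s-1)/(8s)}$ |
| Radius at smoothness $1/4\le s\le1/2$ | $T^{-2s/(4s+1)}$ | $T^{-s/(2s+1)}$ |
| Smoothness needed for root-$T$ estimation | $1/4$ | $1/2$ |

Sections 2 and 3 give the tools and the model. Section 4 constructs a monitor and a concealing environment. Section 5 proves the main theorems, Section 6 treats continuous data, and Section 7 discusses limitations. Two longer proofs are in Appendix A.

## 2 Preliminaries and Lemmas

Sample spaces are standard Borel. We fix a smoothness $s>0$ and set $r=\lceil s\rceil$. The constants $c,C>0$, and those implicit in $\asymp$ and $\lesssim$, depend only on $s$ unless stated otherwise.

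### 2.1 Fisher–Rao distance

The Fisher–Rao distance between two laws is $d_F(P,P')=2\arccos\int\sqrt{dP\,dP'}\le\pi$. The Hellinger distance $\mathrm H=2\sin(d_F/4)$ satisfies $2\mathrm H\le d_F\le\pi\mathrm H/\sqrt2$ and $\mathrm H^2\le\mathrm{KL}$. Hence
$$d_F(P,P')^2\le5\,\mathrm{KL}(P\|P').\tag{1}$$

Given a baseline $Q$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$. This is the Fisher metric at $Q$. If $P,P'$ have $Q$-densities $1+h,1+h'$ with $|h|,|h'|\le1/2$, then
$$\tfrac12\|h-h'\|\le d_F(P,P')\le2\|h-h'\|,\qquad \mathrm{KL}(P\|Q)\le\|h\|^2.\tag{2}$$
For a random function $x$, write $\|x\|_*=(\mathbb E\|x\|^2)^{1/2}$.

### 2.2 Exchangeable sequences move slowly

The next lemma is a chain-rule argument of the kind used for finite de Finetti theorems (Gavalakis and Kontoyiannis, 2021).

**Lemma 1.** *Let $Y=(Y_1,\dots,Y_{2n})$ be exchangeable, with $\mathrm{KL}(\mathcal L(Y)\|P^{\otimes2n})=B<\infty$. Let $R_j=\mathcal L(Y_j\mid Y_1,\dots,Y_{j-1})$. Then*
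$$\max_{j\le n+1}\mathbb E\,\mathrm{KL}(R_j\|P)\le\frac Bn,\qquad\sum_{j=1}^n\mathbb E\,\mathrm{KL}(R_{j+1}\|R_j)\le\frac Bn.$$

*Proof.* Put $\lambda_j=\mathbb E\,\mathrm{KL}(R_j\|P)$, so that $\sum_{j\le2n}\lambda_j=B$. Exchangeability gives $\mathbb E[R_{j+1}\mid Y_1,\dots,Y_{j-1}]=R_j$, and therefore
$$\lambda_{j+1}=\lambda_j+\mathbb E\,\mathrm{KL}(R_{j+1}\|R_j).$$
Thus $\lambda_j$ is nondecreasing and $\lambda_{n+1}\le B/n$. The second claim follows by telescoping. ∎

### 2.3 Differences and concentration

Write $\nabla_\ell x_t=x_t-x_{t-\ell}$. For a window $m\ge1$ and a sequence $x_1,\dots,x_T$, set
$$I=\{rm+1,\dots,T\},\qquad\bar x_t=\frac1m\sum_{u\in I:\ t-m\le u<t}x_u.$$

**Lemma 2 (Smooth sequences are positively correlated).** *There are $c_1,C,L>0$, depending only on $r$, with the following property. If $T\ge Lm$, every sequence in a Hilbert space satisfies*
$$\frac1T\sum_{t\in I}\langle\bar x_t,x_t\rangle\ge\frac{c_1}T\sum_{t=1}^T\|x_t\|^2-C\Big(D_{rm}+\frac1m\sum_{\ell=1}^mD_\ell\Big),$$
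*where $D_\ell=T^{-1}\sum_{r\ell<t\le T}\|\nabla_\ell^rx_t\|^2$.*

The proof is in Appendix A.1.

**Lemma 3 (Dubins and Savage, 1965).** *Let $N$ be a sum of square-integrable martingale differences, and let $V$ be the sum of their conditional variances. Then $\Pr(N\ge xV+y)\le1/(1+xy)$ for all $x,y>0$.*

## 3 Problem Setup

An *environment* is a sequence of observations $Z_1,Z_2,\dots$ adapted to a filtration $(\mathcal F_t)$. The initial field $\mathcal F_0$ may contain hidden variables, and $\mathcal F_t=\mathcal F_0$ for $t<0$. The data-generating law and its path length are
$$P_t=\mathcal L(Z_t\mid\mathcal F_{t-1}),\qquad\mathcal A_T=\sum_{t=1}^Td_F(P_{t+1},P_t).$$
The environment is *exogenous* if every $P_t$ is $\mathcal F_0$-measurable. It is *bounded* if $dP_t/dQ=1+h_t$ with $|h_t|\le1/2$. In that case we measure its departure from the baseline by
$$S_T=\frac1T\sum_{t=1}^T\|h_t\|^2\asymp\frac1T\sum_{t=1}^Td_F(P_t,Q)^2.$$

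**Definition 1 (Drift–feedback class).** Let $\delta,\kappa\ge0$, and let $\tau\ge0$ be an integer latency. The class $\mathcal E(\delta,\kappa,\tau)$ consists of the bounded environments with $h_t=a_t+b_t$, where $a_t$ is $\mathcal F_0$-measurable, $b_t$ is $\mathcal F_{t-1-\tau}$-measurable, and
$$\|\nabla_\ell^ra_t\|_*\le\delta\ell^s,\qquad\|\nabla_\ell^rb_t\|_*\le\kappa\ell^s\qquad(\ell\ge1,\ r\ell<t\le T).$$
We write $v=\delta+\kappa$.

For $s=1$ the dynamics are $h_{t+1}=h_t+\eta_t+u_t$, with an exogenous step $\eta_t$ and a feedback step $u_t$ of root-mean-square Fisher size at most $\delta$ and $\kappa$. Latency $\tau=0$ lets $u_t$ depend on $Z_t$. If $u_t$ is chosen before $Z_t$ is seen, as in the transition equation of Zaichyk (2025), then $\tau=1$.

**Definition 2 (Detection radius).** A *monitor* is a possibly randomized rule that raises an alarm or not on the basis of $Z_1,\dots,Z_T$. The *detection radius* $\rho$ is the infimum of those $\epsilon$ for which some monitor satisfies both of the following:

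- $\Pr(\text{alarm})\le0.1$ when $P_t\equiv Q$;
- $\Pr(\text{no alarm and }S_T\ge\epsilon^2)\le0.1$ throughout $\mathcal E(\delta,\kappa,\tau)$.

Every fixed, adaptive or learned channel applied to the stream is covered by this definition.

## 4 Quantifying the Effect of Feedback

### 4.1 What a monitor can recover

Let $Q$ have full support on $k$ symbols. Define the function $X_t(z)=\mathbf 1\{z=Z_t\}/Q(z)-1$ and the windowed collision statistic
$$U_m=\frac1T\sum_{t\in I}\langle\bar X_t,X_t\rangle=\frac1{Tm}\sum_{\substack{u,t\in I\\0<t-u\le m}}\Big(\frac{\mathbf 1\{Z_u=Z_t\}}{Q(Z_t)}-1\Big).$$
The three errors of Section 1.2 add up to
$$\Psi(m)=\sqrt{\frac k{Tm}}+v^2m^{2s}+\mathbf 1\{m>\tau\}\,\kappa m^s\sqrt{\frac km}.\tag{3}$$

**Proposition 1.** *Suppose $T\ge Lm$, and raise an alarm when $U_m>4\sqrt{k/(Tm)}$. This monitor satisfies Definition 2 with $\epsilon^2=C\Psi(m)$.*

*Proof.* The functions $\xi_t=X_t-h_t$ are martingale differences, and $\langle g,\xi_t\rangle=g(Z_t)-P_tg$. Since $P_t\le\frac32Q$, every $\mathcal F_{t-1}$-measurable $g$ satisfies
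$$\mathbb E[\langle g,\xi_t\rangle^2\mid\mathcal F_{t-1}]\le\tfrac32\|g\|^2.$$
Also $\|\xi_t\|_*^2\le\frac32k$, so orthogonality gives $\|\bar\xi_t\|_*^2\le3k/(2m)$.

For $t\in I$, let $w_t=\mathbf 1\{m>\tau\}\nabla_m^rb_t$ and $g_t=h_t-w_t$. Then $g_t$ is $\mathcal F_{t-m-1}$-measurable. For $m\le\tau$ this follows from the latency. For $m>\tau$, it holds because $g_t$ is a linear combination of $a_t,b_{t-m},\dots,b_{t-rm}$. Write $U_m=J_0+J_1+J_2+J_3$, where the sums run over $I$ and
$$J_0=\frac1T\sum\langle\bar h_t,h_t\rangle,\qquad J_1=\frac1T\sum\big(\langle\bar h_t,\xi_t\rangle+\langle\bar\xi_t,g_t\rangle\big),$$
$$J_2=\frac1T\sum\langle\bar\xi_t,\xi_t\rangle,\qquad J_3=\frac1T\sum\langle\bar\xi_t,w_t\rangle.$$

*Signal.* Lemma 2 gives $J_0\ge c_1S_T-D$, with $D\ge0$ and $\mathbb ED\le Cv^2m^{2s}$.

*Quadratic noise and feedback.* The sum $J_2$ is a martingale. Applying Cauchy–Schwarz to $J_3$, we get
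$$\mathbb EJ_2^2\le\frac{9k}{4Tm},\qquad\mathbb E|J_3|\le\mathbf 1\{m>\tau\}\,\kappa m^s\sqrt{\frac{3k}{2m}}.$$

*Linear noise.* Exchanging the order of summation gives
$$J_1=\frac1T\sum_{u\in I}\langle G_u,\xi_u\rangle,\qquad G_u=\bar h_u+\frac1m\sum_{t\in I:\ u<t\le u+m}g_t.$$
Each $G_u$ is $\mathcal F_{u-1}$-measurable, so $J_1$ is also a martingale. Put $W=T^{-1}\sum_{t\in I}\|w_t\|^2$, so that $\mathbb EW\le\kappa^2m^{2s}$. Averaging contracts sums of squares, so the total conditional variance of $J_1$ satisfies
$$V\le\frac3{2T^2}\sum_u\|G_u\|^2\le\frac9T(S_T+W).\tag{4}$$
Apply Lemma 3 to $-J_1$ with $x=c_1T/18$ and $y=49/x$. With probability at least $0.98$,
$$J_1\ge-\frac{c_1}2(S_T+W)-\frac CT.$$

Now apply Markov's inequality to $D+W+|J_2|+|J_3|$, and use $1/T\le\Psi(m)$. With probability at least $0.9$,
$$U_m\ge\frac{c_1}2S_T-C\Psi(m).$$
The threshold is at most $4\Psi(m)$, so the second requirement of Definition 2 follows. Under the baseline, $U_m=J_2$ and $\mathbb EU_m^2\le k/(Tm)$. The false-alarm probability is therefore at most $1/16$. ∎

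### 4.2 What feedback can cancel

Suppose that $\psi_1,\psi_2,\dots$ are finitely many functions with disjoint supports such that
$$Q\psi_j=0,\qquad|\psi_j|\le1,\qquad\|\psi_j\|^2\le2/k,\qquad\sum_j\|\psi_j\|^2\ge\gamma>0.\tag{5}$$
For $Q$ uniform on $k\ge2$ symbols, take $\psi_j=\mathbf 1_{\{2j-1\}}-\mathbf 1_{\{2j\}}$ for $j\le k/2$, with $\gamma=2/3$.

Fix an amplitude $0<\epsilon\le1/4$ and integers $1\le m\le n\le T$. Divide time into epochs of $n$ rounds, indexed by $e=0,1,\dots$. Each epoch has a hidden signal
$$H^e=\epsilon\sum_j\omega_j^e\psi_j,$$
where the signs $\omega_j^e$ are independent, uniform and $\mathcal F_0$-measurable.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Let $\phi_t^e=\varphi((t-\frac12)/n-e)$. If $n=T$, use instead a single epoch with $\phi^0\equiv1$.

Let $(\mathsf K_mx)_t=m^{-1}\sum_{i=0}^{m-1}x_{t-i}$ be the moving average. Define
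$$\mu_t^e=\mathbb E[H^e\mid Z_1,\dots,Z_{t-1}],\qquad\nu_t^e=(\mathsf K_m^r\mu^e)_{t-\tau},$$
$$a_t=\sum_e\phi_t^eH^e,\qquad b_t=-\sum_e\phi_t^e\nu_t^e,\qquad h_t=a_t+b_t,$$
with $\mu_t^e=0$ for $t\le1$. This is a valid recursion, since $\mu_t^e$ is determined by the law of the signs and the first $t-1$ observations. The feedback $b_t$ is a deterministic function of $Z_1,\dots,Z_{t-1-\tau}$.

We call this the *closed-loop construction*. The *open-loop construction* sets $\nu^e\equiv0$ instead.

**Proposition 2.** *Let $\sigma=3\epsilon^2/\sqrt k$. In both constructions, $|h_t|\le2\epsilon$ and $\|\mu_{t+1}^e-\mu_t^e\|\le\sigma$ surely. Moreover:*

*(a) $\mathrm{KL}(\mathcal L(Z_1,\dots,Z_T)\|Q^{\otimes T})$ is at most $T\sigma^2(n-1)$ in open loop, and at most $T\sigma^2(\tau+r(m-1))$ in closed loop.*

*(b) For all $\ell\ge1$ and $r\ell<t\le T$,*
$$\|\nabla_\ell^ra_t\|_*\le C\epsilon n^{-s}\mathbf 1\{n<T\}\,\ell^s,\qquad\|\nabla_\ell^rb_t\|_*\le C\sigma\max\{m^{1/2-s},n^{1/2-s}\}\,\ell^s.$$

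*(c) $\Pr(S_T\ge\gamma\epsilon^2/24)\ge1/2$ in open loop. The same holds in closed loop if $n\epsilon^2\le\gamma k/432$.*

The proof is in Appendix A.2.

**Interpretation.** The feedback subtracts what the data have revealed about the signal. The posterior mean is a martingale, so its steps largely cancel each other. Following it over $m$ rounds therefore takes only speed $\sigma/\sqrt m$, at the price of leaking about $m\sigma^2$ nats per round.

## 5 Theoretical Results

### 5.1 Exact Concealment

Our first theorem needs no boundedness, smoothness or parametric structure.

**Theorem 1 (Concealment).** *Let $\Pi_0,\Pi_1$ be finitely supported priors on two classes of laws $\mathcal P_0,\mathcal P_1$. Suppose that the mixtures $M_i=\sum_P\Pi_i(P)P^{\otimes2n}$ are within total variation $1/2$. Then there are two environments, with expectations $\mathbb E_0$ and $\mathbb E_1$, such that:*

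1. *the infinite sequence $(Z_1,Z_2,\dots)$ has the same law in both;*
2. *$\mathbb E_i\,d_F(P_t,\mathcal P_i)^2\le5/n$ for every $t$;*
3. *$\mathbb E_i\,\mathcal A_T\le6\lceil T/n\rceil$ for every $T$.*

For dominated classes, the smallest possible sum of the two worst-case testing errors equals one minus the total variation distance between the convex hulls (Le Cam's theorem; see Kraft, 1955). Such priors therefore exist whenever that sum exceeds $1/2$ with $2n$ iid samples.

*Proof.* Let $M$ be the normalized minimum of $M_0$ and $M_1$. The minimum has mass at least $1/2$, so $w_i=dM/dM_i$ can be taken symmetric and at most $2$. For each $i$, draw a pair $(P,Y)$ from the law
$$\Pi_i(P)\,w_i(y)\,P^{\otimes2n}(dy).$$
Then $P\in\mathcal P_i$ and $Y\sim M$, and $Y$ is exchangeable given $P$. By the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid P)\,\|\,P^{\otimes2n}\big)\le\mathbb E\log w_i(Y)\le\log2<1.$$

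Take independent copies $(P^e,Y^e)$, and let the $P^e$ generate $\mathcal F_0$. Form the stream by concatenating the first $n$ coordinates of $Y^0,Y^1,\dots$, and let $\mathcal F_t$ be generated by $\mathcal F_0$ and $Z_1,\dots,Z_t$. The law of the stream depends only on $M$, which proves the first claim.

In round $j$ of epoch $e$, the data-generating law is $\mathcal L(Y_j^e\mid P^e,Y_1^e,\dots,Y_{j-1}^e)$. Apply Lemma 1 conditionally on $P^e$. With (1), its first bound gives the second claim.

Its second bound shows that the squared steps within an epoch have expected sum at most $5/n$. By Cauchy–Schwarz, their expected total length is at most $\sqrt5$. The step into the next epoch has length at most $\pi$, and $\sqrt5+\pi<6$. ∎

**Interpretation.** Consider any question whose answer is unchanged by Fisher–Rao perturbations of order $\sqrt\kappa$. An infinite closed-loop stream with average motion rate $\kappa$ is worth at most $O(1/\kappa)$ iid samples for that question. For example, estimating entropy on $k$ symbols to within a small constant needs order $k/\log k$ samples (Valiant and Valiant, 2011). The optimal log loss is therefore not identifiable to that accuracy at motion rate of order $(\log k)/k$.

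The order $1/n$ is sharp for uniformity testing in bounded environments. There the concealment needs no jumps, and the stream can be exactly iid.

**Proposition 3 (Sharpness).** *Let $Q$ be uniform on $k\ge2$ symbols.*

*(a) For $0<\epsilon\le1/18$, there is a bounded environment whose stream is iid from $Q$, with $d_F(P_{t+1},P_t)\le C\epsilon^2/\sqrt k$ at every step and $\lim_TS_T\ge\epsilon^2/72$ almost surely.*

*(b) Any two bounded environments with the same stream law satisfy*
$$|\mathbb E_0S_T-\mathbb E_1S_T|\le2\sqrt k\,\frac{\mathbb E_0\mathcal A_T+\mathbb E_1\mathcal A_T}T.$$
*If both are exogenous, the bound improves to $(\mathbb E_0\mathcal A_T+\mathbb E_1\mathcal A_T+1)/T$.*

*Proof.* (a) Run the closed-loop construction forever, with $m=1$, $\tau=0$ and $n=\lfloor k/(648\epsilon^2)\rfloor$. The stream is iid by Proposition 2(a). Each step satisfies $\|h_{t+1}-h_t\|\le\sigma+C\epsilon/n\le C\epsilon^2/\sqrt k$. The epochs are iid, so Proposition 2(c) and the strong law give the limit.

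(b) The stream law determines
$$\mathbb E\langle X_t,X_{t+1}\rangle=\mathbb E\|h_t\|^2+\mathbb E\langle X_t,h_{t+1}-h_t\rangle.$$
Since $\|X_t\|\le\sqrt k$, summing and using (2) gives the first bound. In an exogenous environment, the same quantity equals
$$\mathbb E\langle h_t,h_{t+1}\rangle=\tfrac12\mathbb E\big(\|h_t\|^2+\|h_{t+1}\|^2-\|h_{t+1}-h_t\|^2\big).$$
Sum over $t$, using $\|h_t\|\le1/2$ and $\frac12\|h_{t+1}-h_t\|^2\le d_F(P_{t+1},P_t)$. ∎

**Interpretation.** The hidden departure matters for prediction. For even $k$, read each symbol as a context $j$ with a binary label. In part (a), every learner errs with probability $1/2$. The Bayes error is $\frac12-\frac12Q|h_t|$, and $Q|h_t|\ge\|h_t\|^2/(2\epsilon)$. Every learner thus has regret of order $\epsilon$ per round, while its logs have the same law as in an environment where its regret is zero.

### 5.2 The Minimax Detection Radius

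**Theorem 2 (Detection under drift and feedback).** *Let $Q$ be uniform on $k\ge2$ symbols. For all $s>0$, $T\ge1$, $\delta,\kappa\ge0$ and $\tau\ge0$,*
$$\rho^2\asymp1\wedge\min_{1\le m\le T}\left\{\sqrt{\frac k{Tm}}+(\delta+\kappa)^2m^{2s}+\mathbf 1\{m>\tau\}\,\kappa m^s\sqrt{\frac km}\right\}.$$
*The upper bound holds for every baseline with full support on $k$ symbols.*

*Proof of the upper bound.* We always have $\rho\le1/2$, because $S_T\le1/4$. This suffices when $T<L$, since then $\Psi\ge1/L$. Otherwise let $m_*$ minimize $\Psi$, and set $m=\min\{m_*,\lfloor T/L\rfloor\}$. Then $m_*/(2L)\le m\le m_*$, so $\Psi(m)\le C\Psi(m_*)$. Apply Proposition 1. ∎

*Proof of the lower bound.* Take any $0<f\le1\wedge\min_m\Psi(m)$. Set $\epsilon^2=c_0f$ for a small constant $c_0$, so that $\sigma=3c_0f/\sqrt k$. We build an environment in the class that satisfies the conclusion of Proposition 2(c) and whose stream has divergence at most $1/8$ from $Q^{\otimes T}$.

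*Choice of epoch.* Let $n$ be the largest integer in $[1,T]$ with
$$v^2n^{2s}<f/3,\tag{6}$$
or let $n=1$ if there is none. If $n<T$, then $v^2(2n)^{2s}\ge f/3$. By Proposition 2(b), $\|\nabla_\ell^ra_t\|_*\le v\ell^s/2$ for small $c_0$. Count the fraction $\delta/v$ of $a_t$ as exogenous and the fraction $\kappa/v$ as feedback. This uses at most half of each allowance in Definition 1. If $n=T$, then $a_t$ is constant in time and uses neither.

*Open-loop cases.* If no integer satisfies (6), use the open-loop construction. Its divergence is zero because $n=1$. If (6) holds and $\sqrt{k/(Tn)}\ge f/3$, use it again. Its divergence is at most $Tn\sigma^2\le81c_0^2$.

*Closed-loop case.* Otherwise, let $m\le n$ be the smallest positive integer with $\sqrt{k/(Tm)}<f/3$. For $j\in\{m,n\}$, the first two terms of $\Psi(j)$ are below $f/3$, while $\Psi(j)\ge f$. Therefore
$$m>\tau,\qquad\kappa j^s\sqrt{k/j}>f/3\quad\text{for }j\in\{m,n\}.\tag{7}$$
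Use the closed-loop construction with these parameters. There are three conditions to check.

1. By (7), $\sigma j^{1/2-s}\le9c_0\kappa$ for $j\in\{m,n\}$. By Proposition 2(b), $b_t$ uses at most the remaining half of the feedback allowance when $c_0$ is small.
2. By (6), $\kappa n^s<\sqrt{f/3}$. Then (7) at $j=n$ gives $nf<3k$. Hence $n\epsilon^2\le3c_0k$, and Proposition 2(c) applies.
3. Minimality of $m$ gives $T(m-1)f^2\le9k$. Since $\tau\le m-1$, the divergence is at most $(r+1)T(m-1)\sigma^2\le81(r+1)c_0^2$.

*Conclusion.* For small $c_0$, the divergence is at most $1/8$ in every case. By Pinsker's inequality, the stream is within total variation $1/4$ of $Q^{\otimes T}$. Any monitor with false-alarm probability at most $0.1$ then has
$$\Pr(\text{no alarm and }S_T\ge\gamma\epsilon^2/24)\ge0.9-0.25-0.5>0.1.$$
Thus $\rho^2\ge\gamma c_0f/24$. ∎

### 5.3 Speed Limits and Classical Rates

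**Corollary 1 (Detection time).** *Let $s=1$, let $Q$ be uniform, let $\epsilon$ be below a small constant, and put $n_\star=\sqrt k/\epsilon^2$.*

*(a) If $\tau=0$ and $\kappa\ge C/n_\star$, then $\rho>\epsilon$ at every horizon.*

*(b) Suppose $v\le c\epsilon$, and either $\tau\ge1$ or $\kappa\le c/n_\star$. Then the horizon necessary and sufficient for $\rho\le\epsilon$ is*
$$T_\star\asymp n_\star+\frac{n_\star^2v}\epsilon+\min\Big\{\kappa^2n_\star^4,\ \frac{n_\star^2}\tau\Big\},$$
*with $1/0=\infty$. For $\delta=\tau=0$, this is $n_\star+\kappa^2n_\star^4$.*

*Proof.* If $\tau=0$, then $\Psi(m)\ge\kappa\sqrt k$ for all $m$, which gives (a). Up to constants, $\Psi(m)\le\epsilon^2$ means
$$T\ge n_\star^2/m,\qquad m\le\epsilon/v,\qquad m\le\max\{\tau,(\kappa n_\star)^{-2}\}.$$
The hypotheses of (b) make $m=1$ satisfy the last two conditions. Optimizing subject to $m\le T$ gives $T_\star$. Finally, $n_\star^2\kappa/\epsilon\le\kappa n_\star^{5/2}\le n_\star+\kappa^2n_\star^4$. ∎

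**Interpretation.** Fix $\epsilon$, and let the speed be a large constant times $k^{-1/2}$. Detection then takes order $\sqrt k$ rounds if the motion is exogenous, and order $k$ rounds under feedback with latency one. Under immediate feedback it is impossible.

The usual Hölder scaling on the unit time interval corresponds to $\delta$ or $\kappa$ equal to $T^{-s}$.

**Corollary 2 (Nonparametric detection).** *Fix $k$ and $\tau$, on which constants may now depend, and let $Q$ be uniform. If $\delta=T^{-s}$ and $\kappa=0$, then $\rho\asymp T^{-2s/(4s+1)}+T^{-s}$. If $\delta\le\kappa=T^{-s}$, then*
$$\rho\asymp\begin{cases}T^{-(4s-1)/(8s)},&s\ge1/2,\\[2pt]T^{-s/(2s+1)},&s<1/2\text{ and }\tau=0.\end{cases}$$

*Proof.* Without feedback, balance the first two terms of (3), subject to $m\ge1$. With feedback and $s\ge1/2$, the first and third terms balance at $m\asymp T^{1-1/(2s)}$, with value $T^{-1+1/(4s)}$. The second term is then of order $1/T$, and windows $m\le\tau$ have $\Psi(m)\gtrsim T^{-1/2}$. For $s<1/2$ and $\tau=0$, the third term is decreasing and dominates the first. It balances the second at $m\asymp T^{2s/(2s+1)}$. ∎

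**Interpretation.** For $s\ge1/2$, the closed-loop rate is Ingster's rate at smoothness $s-1/4$. For $s\le1/2$ and immediate feedback, it is the classical rate for estimating the whole path, so testing loses its advantage over estimation.

For binary outcomes and uniform $Q$, the average Brier risk of the ideal forecaster is $(1-S_T)/4$. Estimating $S_T$ is therefore what is needed to audit a forecaster's regret.

**Corollary 3 (Estimating the optimal risk).** *Fix $k$, let $Q$ be uniform, and suppose $0<s\le1$, $\tau=0$ and $\delta\le\kappa=T^{-s}$. With constants depending on $k$ and $s$,*
$$\inf_{\widehat S}\ \sup_{\mathcal E(\delta,\kappa,0)}\mathbb E|\widehat S-S_T|\asymp T^{-1/2}+T^{-2s/(2s+1)}.$$
*Thus the rate $T^{-1/2}$ is attainable exactly when $s\ge1/2$. If instead $\delta=T^{-s}$ and $\kappa=0$, it is attainable exactly when $s\ge1/4$.*

*Proof.* Here $r=1$. Use the decomposition in Proposition 1. Polarization and $\|h_t\|\le1/2$ give $\mathbb E|J_0-S_T|\le C(m/T+v^2m^{2s})$, and (4) gives $\mathbb E|J_1|\le CT^{-1/2}$. Hence
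$$\mathbb E|U_m-S_T|\le C\big(\Psi(m)+m/T+T^{-1/2}\big).$$
Take $m=1$ when $s\ge1/2$ or $\kappa=0$, and $m=\lceil T^{2s/(2s+1)}\rceil$ otherwise.

Conversely, suppose an estimator has worst-case error $\eta$. Raising an alarm when $\widehat S>10\eta$ shows that $\rho^2\le20\eta$, so Corollary 2 bounds $\eta$ from below. The term $T^{-1/2}$ follows from the two-point method applied to the constant environments $h=\psi_1/4$ and $h=(1/4+cT^{-1/2})\psi_1$. ∎

### 5.4 Practical implications

The loss comes from dependence between the motion of the law and the noise in the monitor's window. A designer who controls the flow of data can remove this dependence in two ways.

The first is to delay the loop. If $\tau$ is at least the optimal exogenous window, the third term of (3) vanishes at that window.

The second is to withhold data from the loop. Suppose the even-numbered observations never influence it, so that they are independent draws from the laws $P_{2t}$ given the whole path. They then form an exogenous environment with horizon $\lfloor T/2\rfloor$ and drift parameter $2^sv$. Theorem 2 gives the exogenous rate.

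## 6 Optimal Monitoring Channels

For continuous data, the same argument identifies a channel that loses nothing in rate. Let $Q$ be uniform on $[0,1]^d$, fix $0<\beta\le1$, and add to Definition 1 the condition
$$|h_t(z)-h_t(z')|\le|z-z'|^\beta.$$
Write $\Psi_k$ for (3) with alphabet size $k$. Constants may now depend on $\beta$ and $d$.

**Corollary 4.** *For this class,*
$$\rho^2\asymp1\wedge\min_{q\ge1}\Big\{q^{-2\beta}+\min_{1\le m\le T}\Psi_{q^d}(m)\Big\}.$$
*The rate is attained by a fixed partition into $q^d$ equal cubes, followed by the monitor of Theorem 2.*

*Proof.* Binning replaces $h_t,a_t,b_t$ by their averages over cubes. This orthogonal projection preserves Definition 1 and reduces $S_T$ by at most $Cq^{-2\beta}$. Theorem 2 gives the upper bound.

For the lower bound, let $2f$ be the displayed right-hand side. Choose the smallest integer $q$ with $q^{-2\beta}\le f$, and put $k=q^d$. Then $q\ge2$, $f\le4q^{-2\beta}$ and $\min_m\Psi_k(m)\ge f$. Place in each cube a rescaled copy $\psi_j$ of a fixed nonzero Lipschitz function that has mean zero, is bounded by $1$, and vanishes on the boundary. These functions satisfy (5) with a constant $\gamma$.

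In both constructions, $h_t$ is a combination of the $\psi_j$ with coefficients at most $2\epsilon$ in absolute value. Its Hölder constant is therefore at most $C\epsilon q^\beta\le C\sqrt{c_0}\le1$. The lower-bound proof of Theorem 2 now applies unchanged. ∎

For $s=1$, $\delta=\tau=0$ and $\kappa\le1$, the radius levels off at order $\kappa^{2\beta/(4\beta+d)}$ as $T\to\infty$. This is the iid goodness-of-fit rate with $1/\kappa$ samples.

## 7 Discussion and Outlook

A single Fisher–Rao budget bounds how much risk can change in one step, but it does not determine what can be observed. For monitoring, one must also know how much of the motion responds to the data, and how soon. Exogenous motion biases the optimal statistic at second order, while feedback biases it at first order. No choice of channel removes this difference.

The results are worst-case, and we do not claim that a given deployed loop cancels evidence this efficiently. Theorem 2 assumes a known baseline, bounded likelihood ratios and drift constraints in quadratic mean. Its window depends on the drift parameters. Under a path-length budget alone, Proposition 3 gives the sharp order of exact concealment, but we have not determined the finite-horizon rate. Theorem 1 applies to arbitrary testing problems, although some may be concealed at rates below $1/n$. Finding the critical rate for each problem, and treating an unknown baseline, remain open.

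## Appendix A: Proofs

### A.1 Proof of Lemma 2

We first show that there is $L_0$ such that every sequence $y_1,\dots,y_N$ with $N\ge L_0$ satisfies
$$\sum_{i=2}^N\langle y_{i-1},y_i\rangle\ge\tfrac12|y|^2-C|\nabla_1^ry|^2,\tag{8}$$
where $|\cdot|^2$ is the sum of squared norms over the available indices. Working coordinatewise, we may take $y$ scalar. Define
$$\mathcal D(y)=y_1^2+y_N^2+\sum_{i=2}^N(y_i-y_{i-1})^2=2|y|^2-2\sum_{i=2}^Ny_{i-1}y_i\le4|y|^2.$$
It suffices to prove $\mathcal D(y)\le|y|^2+C|\nabla_1^ry|^2$.

*Polynomials.* Let $p_i=g(i/N)$, where $g$ has degree less than $r$ and $\int_0^1g^2=1$. Equivalence of norms on such polynomials gives $|p|^2=N+O(1)$ and $\mathcal D(p)=O(1)$, uniformly in $g$. Choose $L_0>r$ so that $\mathcal D(p)\le|p|^2/4$ whenever $N\ge L_0$.

*Short sequences.* Suppose $L_0\le N<2L_0$. Let $p$ be the orthogonal projection of $y$ onto the polynomials of degree less than $r$. These form the kernel of $\nabla_1^r$, and $N$ takes finitely many values, so $|y-p|\le C|\nabla_1^ry|$. Hence
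$$\mathcal D(y)\le2\mathcal D(p)+2\mathcal D(y-p)\le\tfrac12|y|^2+C|\nabla_1^ry|^2.$$

*Long sequences.* Split $y$ into consecutive blocks with lengths in $[L_0,2L_0)$. Then $\mathcal D(y)$ is at most twice the sum of its values on the blocks. This proves (8).

Now take $L=L_0+r(r+1)$. For $\ell\le m$, every residue class modulo $\ell$ in $I$ has at least $L_0$ elements. Apply (8) to each class, sum over the classes, and average over $\ell$. This gives
$$\sum_{t\in I}\langle\bar x_t,x_t\rangle\ge\frac12\sum_{t\in I}\|x_t\|^2-\frac{CT}m\sum_{\ell=1}^mD_\ell.$$

It remains to include the first $M=rm$ terms. For $t\le M$, $x_t$ is a fixed linear combination of $\nabla_M^rx_{t+rM}$ and $x_{t+M},\dots,x_{t+rM}$. These indices lie in $I$, because $(r+1)M\le T$. Therefore
$$\sum_{t\le M}\|x_t\|^2\le C\sum_{t\in I}\|x_t\|^2+CTD_M.$$
The last two displays give the lemma. ∎

### A.2 Proof of Proposition 2

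Each of $H^e,\mu_t^e,\nu_t^e$ is a combination of the $\psi_j$ with coefficients in $[-\epsilon,\epsilon]$. At most one $\phi_t^e$ is nonzero at a time, so $|h_t|\le2\epsilon\le1/2$.

*Posterior increments.* Let round $t$ lie in epoch $e$. The likelihood of an observation $z$ in the support of $\psi_j$ is
$$1+\phi_t^e\big(\epsilon\omega_j^e\psi_j(z)-\nu_t^e(z)\big).$$
Given the past data, this depends on only one sign. An observation outside all the supports depends on none. The posterior of the signs therefore remains a product law. Only the posterior mean $\bar\omega$ of $\omega_j^e$ changes, and by Bayes' rule it changes by
$$\frac{\phi_t^e\,\epsilon\,\psi_j(z)(1-\bar\omega^2)}{1+\phi_t^e(\mu_t^e-\nu_t^e)(z)}.$$
This is at most $2\epsilon$ in absolute value. Hence $\|\mu_{t+1}^e-\mu_t^e\|\le2\epsilon^2\sqrt{2/k}\le\sigma$.

The sequence $\mu^e$ is a martingale that starts at zero and moves only on the observations of epoch $e$. By orthogonality of its increments,
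$$\|\mu_t^e-\mu_u^e\|_*\le\sigma\sqrt{|t-u|},\qquad\|\mu_t^e\|_*\le\sigma\sqrt n,\qquad\|\nu_t^e\|_*\le\sigma\sqrt n.\tag{9}$$

*Part (a).* Given the past data alone, $Z_t$ has density $1+\phi_t^e(\mu_t^e-\nu_t^e)$. By the chain rule and (2), round $t$ contributes at most $\|\mu_t^e-\nu_t^e\|_*^2$ to the divergence. In open loop this is at most $\sigma^2(n-1)$, since at most $n-1$ observations of the epoch precede round $t$. In closed loop, $\nu_t^e$ is a convex combination of the $\mu_u^e$ with $0\le t-u\le\tau+r(m-1)$, and (9) applies.

*Part (b).* If $n=T$, then $a_t$ is constant in time. Otherwise, smoothness of $\varphi$ gives
$$\|\nabla_\ell^ra_t\|\le C\epsilon\min\{1,\ell/n\}^r\le C\epsilon(\ell/n)^s.$$

For the feedback, first suppose $\ell\ge n$. Then (9) gives $\|\nabla_\ell^rb_t\|_*\le2^r\sigma\sqrt n\le2^r\sigma n^{1/2-s}\ell^s$.

Now suppose $\ell<n$, and put $\theta=\min\{1,\ell/m\}$, so that $\ell/n\le\theta$. For $1\le i\le r$, (9) gives $\|\nabla_\ell^i\nu_t^e\|_*\le2^{i-1}\sigma\sqrt\ell$. The identity $\nabla_\ell\mathsf K_m=(\ell/m)\mathsf K_\ell\nabla_m$ gives the second bound $2^{i-1}(\ell/m)^i\sigma\sqrt m$. Together,
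$$\|\nabla_\ell^i\nu_t^e\|_*\le C\sigma\sqrt\ell\,\theta^{i-1/2}.$$
We also have $|\nabla_\ell^{r-i}\phi_t^e|\le C(\ell/n)^{r-i}$. Apply the Leibniz rule
$$\nabla_\ell^r(\phi^e\nu^e)_t=\sum_{i=0}^r\binom ri(\nabla_\ell^{r-i}\phi^e)_{t-i\ell}\,(\nabla_\ell^i\nu^e)_t.$$
Each term with $i\ge1$ has $\|\cdot\|_*$-norm at most $C\sigma\sqrt\ell\,\theta^{r-1/2}$. The term $i=0$ is at most $C(\ell/n)^r\sigma\sqrt n$, which obeys the same bound. At most $r+1$ epochs contribute to $\nabla_\ell^rb_t$, so
$$\|\nabla_\ell^rb_t\|_*\le C\sigma\sqrt\ell\,\theta^{r-1/2}.$$
For $\ell\le m$, the right side is $C\sigma\sqrt m(\ell/m)^r\le C\sigma m^{1/2-s}\ell^s$. For $m\le\ell<n$, it is $C\sigma\ell^{1/2-s}\ell^s$, and $\ell^{1/2-s}\le\max\{m^{1/2-s},n^{1/2-s}\}$.

*Part (c).* Complete epochs cover at least $T/2$ rounds, and $\phi_t^e=1$ in at least a third of the rounds of each. Hence $T^{-1}\sum_t\|a_t\|^2\ge\gamma\epsilon^2/6$, which settles the open-loop case.

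In closed loop, (9) and the hypothesis give
$$\mathbb E\,\frac1T\sum_t\|b_t\|^2\le n\sigma^2\le\frac{\gamma\epsilon^2}{48}.$$
By Markov's inequality, this average is at most $\gamma\epsilon^2/24$ with probability at least $1/2$. On that event, the triangle inequality gives
$$\sqrt{S_T}\ge\epsilon\sqrt{\gamma/6}-\epsilon\sqrt{\gamma/24}=\epsilon\sqrt{\gamma/24}.\qquad∎$$
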